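\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\sph}{\mathbb S^{d-1}}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof that Shallow Neural Networks\\ Learn Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bietti, Bruna, Sanford and Song showed that gradient flow on a shallow ReLU network with frozen random biases recovers the hidden direction of a Gaussian single-index model with unknown link. Their proof goes through kernel approximation rates and a classification of the approximate critical points of the empirical loss. We give an elementary proof that needs neither. If $m$ is the correlation with the hidden direction, then away from $m=0$ the quantity $\log(1-m^2)$, plus a constant multiple of the training loss, decreases at a constant rate until the statistical error is reached. This requires only an approximation of constant accuracy and the concentration of one second-moment matrix over slabs. We obtain the theorem in its whole parameter range, with fewer hypotheses and a smaller error bound.
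\end{abstract}

\section{Introduction}

A neural network can adapt its features to low-dimensional structure in the data, but there are few settings in which gradient methods provably do so while both layers move. Single-index models $F_*(x)=f_*(\ip{\theta^*,x})$ are a basic test case, since the learner must find a direction $\theta^*\in\sph$ and a univariate function $f_*$ together. The main theorem of Bietti, Bruna, Sanford and Song~\cite[Theorem~6.1]{BBSS} treats a ReLU network whose neurons share one direction $\theta$ and keep their random biases. It states that gradient flow on the empirical loss, run first on $\theta$ and then on both layers, recovers $\theta^*$. When $f_*$ has information exponent $s\ge3$, it needs $\widetilde O(d^s)$ samples.

The original proof derives approximation rates in a reproducing kernel Hilbert space, makes them uniform by hypercontractivity, and transfers them to finitely many random features. It then proves three uniform convergence results, classifies the approximate critical points of the empirical loss through a projected population loss, and shows that the first phase crosses an energy barrier.

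We follow the correlation $m=\ip{\theta,\theta^*}$ directly, in three steps. First, one compact family of functions is approximated to \emph{constant} accuracy, for which density is enough (Section~\ref{sec:approx}). Second, testing the output-layer gradient against these approximants shows that $|m|$ drifts upwards unless the loss is falling (Section~\ref{sec:pop}). Third, one matrix inequality controls the loss and both gradients, and the drift bound becomes a Lyapunov function for the empirical flow (Section~\ref{sec:emp}). This bounds the error at the final time, and not merely at some time when the gradient is small.

These steps are the entire proof whenever the first phase is long enough to make $|m|$ a constant, which is the mechanism used in~\cite{BBSS}. The statement of their theorem also admits parameters for which this does not happen. It allows networks much wider than the $N=\Theta(\lambda^{-1}\log\frac1{\lambda\delta})$ assumed in their escape lemma, and for $s=1$ it prescribes a first phase of length $\widetilde\Theta(d^{-1/2})$. Appendix~\ref{app} covers these parameters by comparing two trajectories.

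\section{Related Work}

\paragraph{Single-index models.}
The Hermite description of the loss is used by Dudeja and Hsu~\cite{DH}, and the information exponent is due to Ben Arous, Gheissari and Jagannath~\cite{BGJ}. Our treatment of the first phase is the usual comparison with $\dot m=m^{s-1}$, as in~\cite{BGJ,BBSS}. Mousavi-Hosseini et al.~\cite{MWSE} follow the correlation along an empirical flow up to strong recovery, with the output layer fixed and a sign condition relating the activation to the link.

\paragraph{Joint training.}
The closest work is~\cite{BBSS}. Lemma~\ref{lem:drift} develops their observation that the signal $\sum_j j\alpha_j^2m^{2j-1}$ dominates the approximation error at critical points. Population flows that also learn the link are analyzed in~\cite{BBP} with separated time scales, and by Pillaud-Vivien and Schertzer~\cite{PS} with the link evolving in $L^2$ on the same time scale as the direction. Tinaz, Xie and Soltanolkotabi~\cite{TXS} train both layers on finitely many samples for linear targets. These results do not contain the theorem considered here, and we know of no other proof of it.

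\paragraph{Non-convex and non-smooth landscapes.}
Uniform convergence of gradients is studied in~\cite{MBM}, and of subdifferentials in~\cite{Ruan}. We use classical bracketing in the semidefinite order; Hand and Voroninski~\cite{HV} sandwich ReLU activation patterns in a similar way. The chain rule behind~\eqref{eq:descent} is an elementary case of~\cite{BP}. The idea that two coupled trajectories cannot both stay near a strict saddle comes from Jin et al.~\cite{Jin}. Appendix~\ref{app} adapts it to degenerate saddles.

\section{Preliminaries}

We observe $n$ independent copies of $(x,y)$, where $x\sim\mathcal N(0,I_d)$, $d\ge2$, and $y=f_*(\ip{\theta^*,x})+\xi$ with independent noise $\xi\sim\mathcal N(0,\sigma^2)$. Norms and inner products of functions are those of $L^2(\gamma)$, where $\gamma=\mathcal N(0,1)$, and $(h_j)$ is the orthonormal Hermite basis. The following is implied by the regularity assumption of~\cite{BBSS}.

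\begin{assumption}[Link function]\label{ass}
The function $f_*=\sum_{j\ge s}\alpha_jh_j$ is Lipschitz, with $s\ge1$, $\alpha_s\ne0$, $\|f_*\|=1$ and $\sum_jj^2\alpha_j^2<\infty$.
\end{assumption}

\paragraph{Network and losses.}
Let $\phi(z)=\max\{0,z\}$ and $\phi_j(z)=\phi(\varepsilon_jz-b_j)$ for $j\le N$, with independent uniform signs $\varepsilon_j$ and biases $b_j\sim\mathcal N(0,\tau^2)$, $\tau>1$. For $c\in\RR^N$ and $\theta\in\sph$, set
\[
f_c=\frac1{\sqrt N}\sum_{j}c_j\phi_j,\qquad
L_n(c,\theta)=\frac1n\sum_{i}\big(f_c(\ip{\theta,x_i})-y_i\big)^2+\lambda\|c\|^2 ,
\]
and let $L$ be the expectation of $L_n$ over the data. Let $\cT:L^2(\gamma)\to\RR^N$ be the adjoint of $c\mapsto f_c$, and put $Q=\cT\cT^*$ and $Q_\lambda=Q+\lambda I$. We write $|c|=\|c\|_1/\sqrt N\le\|c\|$.

\paragraph{Hermite decomposition.}
For $m=\ip{\theta,\theta^*}$, define
\[
g_m=\sum_{j\ge s}\alpha_jm^jh_j,\qquad G_m=\sum_{j\ge s}j\alpha_jm^{j-s}h_j,\qquad R^2=\|f_c-g_m\|^2+\lambda\|c\|^2 .
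\]
The map $m\mapsto G_m$ is continuous on $[-1,1]$ and Lipschitz on $[-\frac12,\frac12]$. Also $\|g_m\|\le|m|^s$. Throughout, $\nabla_\theta$ is the spherical gradient. The identity $\EE\, h_i(\ip{\theta,x})h_j(\ip{\theta^*,x})=\one\{i=j\}m^j$~\cite[Section~11.2]{OD} gives
\begin{equation}\label{eq:pop}
\begin{gathered}
L=1+\sigma^2-\|g_m\|^2+R^2,\\
\nabla_cL=2(Q_\lambda c-\cT g_m),\qquad
\nabla_\theta L=-2m^{s-1}\ip{f_c,G_m}(\theta^*-m\theta).
\end{gathered}
\end{equation}

\paragraph{Gradient flow.}
The procedure of~\cite{BBSS} draws $\theta_0$ uniformly from $\sph$, and $c_0$ uniformly among vectors of norm $\rho$ with $N_0$ nonzero entries. Up to time $T=T_0+T_1$ it runs
\[
\dot c=-\one\{t>T_0\}\nabla_cL_n,\qquad\dot\theta=-\nabla_\theta L_n .
\]
A solution is an absolutely continuous curve satisfying these equations almost everywhere, where each occurrence of $\phi'(0)$ may take any value in $[0,1]$. This includes the Clarke subgradient flows of~\cite{BBSS}. Our results hold for any measurable choice of solution.

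An absolutely continuous function $z$ has $\dot z=0$ almost everywhere on $\{z=0\}$. Hence $\frac d{dt}\phi(z)=\phi'(z)\dot z$ almost everywhere, whatever the value of $\phi'(0)$, and
\begin{equation}\label{eq:descent}
\tfrac d{dt}L_n=-\|\dot c\|^2-\|\dot\theta\|^2 .
\end{equation}
With the sampling errors $e_c=\nabla_c(L-L_n)$ and $e_\theta=\nabla_\theta(L-L_n)$, we have
\begin{equation}\label{eq:m}
\dot m=2(1-m^2)m^{s-1}\ip{f_c,G_m}+\ip{e_\theta,\theta^*}.
\end{equation}

\paragraph{Constants and standard tools.}
The symbols $C$, $\lesssim$ and $O(\cdot)$ involve constants depending only on $f_*,\sigma,\tau,N_0$ and the failure probability $\delta$. We put $\ell=\log(nN)$.

We use two facts from~\cite[Sections~2.8, 4.2 and~4.4]{Ver}. The first is Bernstein's inequality. With probability $1-2e^{-t}$, the mean of $n$ independent copies of $X$ is within $O(\|X\|_{\psi_1}(\sqrt{t/n}+t/n))$ of $\EE X$. For bounded $X$, the same holds with $O(\sqrt{t\,\EE X^2/n}+t\|X\|_\infty/n)$. The second is that $\mathbb S^{k-1}$ has an $h$-net of size at most $(3/h)^k$ for $h\le1$, and that a symmetric matrix $D$ satisfies $\|D\|\le2\max_u|u^\top Du|$ over any $\frac14$-net.

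\section{Univariate Approximation to Constant Accuracy}\label{sec:approx}

We never need to approximate $f_*$ at a rate. It suffices to approximate the functions $G_m$ to a fixed accuracy with bounded coefficients.

\begin{lemma}[Test vectors]\label{lem:approx}
There are $\lambda_*\le1\le C_0$, depending only on $f_*$ and $\tau$, with the following property. If $\delta<1/4$, $\lambda\le\lambda_*$ and $N\ge C_0\log(1/\delta)$, then with probability at least $1-\delta$, every $m\in[-1,1]$ admits $v_m\in\RR^N$ with
\[
\|v_m\|\le C_0,\qquad\|G_m-f_{v_m}\|^2+\lambda\|v_m\|^2\le\alpha_s^4/4 .
\]
\end{lemma}

\begin{proof}
The span of the functions $\phi(\cdot-b)$ contains all continuous, compactly supported, piecewise linear functions, so it is dense in $L^2(\gamma)$. The family $\{G_m\}$ is compact. Hence there are a finite set $B\subset\RR$ and a constant $A$ such that each $G_m$ is within $\alpha_s^2/8$ of some $\sum_{b\in B}w_b\phi(\cdot-b)$ with $\sum_b|w_b|\le A$.

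Let $W_b=\{j:\varepsilon_j=1,\ |b_j-b|\le\alpha_s^2/(8A)\}$. Each $|W_b|$ is binomial with mean at least $2pN$, for some $p=p(f_*,\tau)>0$. By the Chernoff bound, all $|W_b|$ are at least $pN$ with probability at least $1-|B|e^{-pN/4}$. Then $v_m=\sqrt N\sum_bw_b\one_{W_b}/|W_b|$ satisfies $\|v_m\|\le A/\sqrt p$. Since $\phi$ is $1$-Lipschitz, $\|G_m-f_{v_m}\|\le\alpha_s^2/4$. Now take $\lambda_*$ small and $C_0$ large.
\end{proof}

Since $G_0=s\alpha_sh_s$, the lemma gives $|\ip{v_0,\cT h_s}|=|\ip{f_{v_0},h_s}|\ge|\alpha_s|/2$. In particular,
\begin{equation}\label{eq:Ts}
\|\cT h_s\|\gtrsim1 .
\end{equation}

\section{Population Landscape}\label{sec:pop}

By~\eqref{eq:m}, the population gradient increases $|m|$ when $m^s\ip{f_c,G_m}>0$. The next inequality bounds this quantity at every point, critical or not, and its constants do not depend on $\lambda$.

\begin{lemma}[Drift inequality]\label{lem:drift}
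On the event of Lemma~\ref{lem:approx}, for all $(c,\theta)$,
\[
4m^s\ip{f_c,G_m}\ge\alpha_s^2(2m^{2s}-R^2)-C\|\nabla_cL\|^2 .
\]
\end{lemma}

\begin{proof}
Let $v=m^sv_m$. Since $\frac12\ip{\nabla_cL,v}=\ip{f_c-g_m,f_v}+\lambda\ip{c,v}$,
\[
m^s\ip{f_c,G_m}=\ip{g_m,m^sG_m}+\Big[\ip{f_c-g_m,m^sG_m-f_v}-\lambda\ip{c,v}\Big]+\tfrac12\ip{\nabla_cL,v}.
\]
The first term is $\sum_jj\alpha_j^2m^{2j}\ge\alpha_s^2m^{2s}$. By Cauchy--Schwarz, the bracket has absolute value at most $\frac12\alpha_s^2R|m|^s\le\frac14\alpha_s^2(R^2+m^{2s})$. The last term has absolute value at most $C_0|m|^s\|\nabla_cL\|\le\frac14\alpha_s^2m^{2s}+C\|\nabla_cL\|^2$.
\end{proof}

\section{Empirical Landscape and Recovery Guarantee}\label{sec:emp}

We can now state the result.

\begin{theorem}[Gradient flow recovers the direction]\label{thm}
Fix $\delta\in(0,1/4)$, $N_0\ge1$, and $f_*$ satisfying Assumption~\ref{ass}. There is a constant $K=K(f_*,\sigma,\tau,N_0,\delta)$ with the following property. Suppose that $0<\lambda\le\lambda_*$, $N\ge C_0\lambda^{-1}\log(1/\delta)$, and
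\[
n\ge K\ell^8\max\Big\{\frac{d^s}{\lambda^4},\frac{d^{(s+3)/2}}{\lambda^2}\Big\},\qquad
0<\lambda\rho^2\le\frac1K,\qquad T_0\ge0,\qquad T_1\ge K\ell d^{s-1}.
\]
Then with probability at least $\frac12-\delta$,
\[
1-|\ip{\theta_T,\theta^*}|\le K\ell^6\frac{d}{\lambda^2n}.
\]
\end{theorem}

\begin{corollary}[Theorem 6.1 of~\cite{BBSS}]
Fix $\delta$ and $f_*$ as above, and let $\Delta_{\rm crit}$ be the larger of $\sqrt{(d+N)/n}$ and $(d^2/n)^{2s/(2s-1)}$. Suppose that, with suitable implied constants and logarithmic factors,
\begin{gather*}
\lambda=O(1),\qquad\lambda=\Omega(\sqrt{\Delta_{\rm crit}}),\qquad
n=\widetilde\Omega\big(\max\{\lambda^{-4}(d+N)d^{s-1},\lambda^{-2}d^{(s+3)/2}\}\big),\\
N=\Omega(\tfrac1\lambda\log\tfrac1{\lambda\delta}),\qquad N=\widetilde O(\lambda/\Delta_{\rm crit}),\qquad N_0=\Theta(\log\tfrac1\delta),\\
\rho=\Theta\Big(\frac{\sqrt N N_0^{-(2+s)/2}}{\tau^2+\lambda N/N_0}\Big),\qquad
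T_0=\widetilde\Theta(d^{s/2-1}),\qquad T_1=\widetilde\Theta\Big(\frac{\lambda^4n}{d+N}\Big).
\end{gather*}
Then $1-|\ip{\theta_T,\theta^*}|=\widetilde O(\lambda^{-4}\max\{(d+N)/n,\,d^4/n^2\})$ with probability at least $\frac12-\delta$.
\end{corollary}

\begin{proof}
The condition on $n$ implies that of Theorem~\ref{thm} and makes $T_1\ge K\ell d^{s-1}$. The choice of $\rho$ gives $\lambda\rho^2=O(1/(\lambda N))$. This is at most $1/K$ if the constant in $\rho$ is small, as it is in the original proof, or if the constant in the lower bound on $N$ is large. (There, as here, the constants depend on $\delta$.) Finally, $\lambda^{-2}d\le\lambda^{-4}(d+N)$.
\end{proof}

For the proof of Theorem~\ref{thm}, put $\omega=K^{-1/2}$, $a=\rho/\sqrt N$ and $\Delta=\ell^3\sqrt{d/n}$. The hypotheses give
\begin{equation}\label{eq:small}
a\le\sqrt\lambda\,\rho\le\omega,\qquad
\ell\Delta\le\omega\min\{\lambda^2d^{-(s-1)/2},\ \lambda d^{-(s+1)/4}\}.
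\end{equation}
We first choose a small constant $m_*\le1/4$, and then take $\omega$ small in terms of $m_*$. Implied constants depend on neither.

\subsection{Uniform convergence}

A product of two ReLU features is a quadratic form restricted to a slab $S=\{x:p<\ip{\theta,x}<q\}$, where $\theta\in\sph$ and $p,q\in[-\infty,\infty]$. One matrix therefore controls everything. Let $Z=(x,y,1)\in\RR^{d+2}$. Its sub-Gaussian norm is $O(1)$ because $f_*$ is Lipschitz.

\begin{lemma}[Second moments over slabs]\label{lem:slab}
With probability at least $1-\delta/4$, for every slab $S$ and all weights with $\one_S(x_i)\le w_i\le\one\{p\le\ip{\theta,x_i}\le q\}$, the matrix
\[
D=\frac1n\sum_iw_iZ_iZ_i^\top-\EE[\one_SZZ^\top]
\quad\text{satisfies}\quad\|D\|\lesssim\sqrt{d\ell/n}.
\]
\end{lemma}

\begin{proof}
Call a slab a \emph{grid slab} if its normal lies in a fixed $n^{-2}$-net of $\sph$ and its endpoints lie in $(n^{-1}\mathbb Z\cap[-n,n])\cup\{\pm\infty\}$. There are $e^{O(d\ell)}$ grid slabs. Apply Bernstein's inequality to $\one_S\ip{u,Z}^2$, with $u$ in a $\frac14$-net. A union bound proves the claim for all grid slabs with $w_i=\one_S(x_i)$, with probability $1-1/n$.

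With probability at least $1-d/n$, all $\|x_i\|\le n$. Given any $S$, round $\theta$ to the net. Move each endpoint outwards by $1/n$ and round it outwards to the grid, obtaining a grid slab $S^+$. Doing the same inwards gives $S^-$. On the ball $\|x\|\le n$ we have $S^-\subset S\subset S^+$, and likewise for the closed slabs. Almost surely no sample lies on the boundary of a grid slab, so $\one_{S^-}(x_i)\le w_i\le\one_{S^+}(x_i)$.

Each of $S^\pm$ differs from $S$ by a set of Gaussian measure $O(1/n)$. By Cauchy--Schwarz, the corresponding expectations differ by $O(n^{-1/2})$. Since $Z_iZ_i^\top\succeq0$, the matrices $D^\pm$ of the two grid slabs satisfy
\begin{equation}\label{eq:sandwich}
D^--Cn^{-1/2}I\preceq D\preceq D^++Cn^{-1/2}I ,
\end{equation}
which proves the claim.
\end{proof}

\begin{lemma}[Typical initialization]\label{lem:init}
Let $m_0=\ip{\theta_0,\theta^*}$. With probability at least $1-\delta/4$,
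\[
\max_j|b_j|\lesssim\sqrt\ell,\qquad\|\cT\|\lesssim1,\qquad|m_0|\gtrsim d^{-1/2},\qquad
|c_0|+\|f_{c_0}\|\lesssim a\lesssim|\ip{f_{c_0},h_s}| .
\]
\end{lemma}

\begin{proof}
The first bound follows from Gaussian tails, the second from Markov's inequality for $\operatorname{tr}Q=\frac1N\sum_j\|\phi_j\|^2$, and the third from writing $\theta_0$ as a normalized Gaussian vector. Also $|c_0|\le\sqrt{N_0}\,a$.

The law of $f_{c_0}/a$ depends only on $N_0$ and $\tau$, so it remains to check that $\ip{f_{c_0},h_s}\ne0$ almost surely. The second derivative of $b\mapsto\ip{\phi(\cdot-b),h_s}$ is $h_s$ times the Gaussian density. By Rolle's theorem this map has finitely many zeros. So almost surely all $\ip{\phi_j,h_s}$ are nonzero, and so is their combination along an independent uniform direction.
\end{proof}

From now on we work on the events of Lemmas~\ref{lem:approx}, \ref{lem:slab} and~\ref{lem:init}.

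\begin{corollary}[Loss and gradients]\label{cor:conc}
For all $(c,\theta)$ and all choices of $\phi'(0)$,
\[
|L_n-L|\lesssim\Delta(1+|c|)^2,\qquad\|e_c\|\lesssim\Delta(1+|c|),\qquad\|e_\theta\|\lesssim\Delta(|c|+|c|^2).
\]
\end{corollary}

\begin{proof}
Evaluate the features at $\ip{\theta,x}$, so that $\phi_j=\one\{\varepsilon_j\ip{\theta,x}>b_j\}\ip{(\varepsilon_j\theta,0,-b_j),Z}$. For a unit vector $v$, each of
\[
y^2,\qquad y\phi_j,\qquad\phi_j\phi_k,\qquad y\phi_j'\ip{v,x},\qquad\phi_k\phi_j'\ip{v,x}
\]
has the form $w\ip{u,Z}\ip{u',Z}$, with $w$ as in Lemma~\ref{lem:slab} and $\|u\|,\|u'\|\lesssim\sqrt\ell$. Its empirical mean is thus within $O(\Delta)$ of its expectation. Now expand $L_n$, each coordinate of $\sqrt N\nabla_cL_n$, and $\ip{\nabla_\theta L_n,v}$ for $v\perp\theta$, and sum these errors with the weights $|c_j|/\sqrt N$.
\end{proof}

\subsection{A Lyapunov function}

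Let $E=L_n-1-\sigma^2$. Since $L(c_0,\theta_0)\le(1+\|f_{c_0}\|)^2+\sigma^2+\lambda\rho^2$, we have $E\le C\omega$ at time $0$, and by~\eqref{eq:descent} at all times. In particular $\lambda\|c\|^2\le L_n\lesssim1$. Along the flow, the three errors in Corollary~\ref{cor:conc} are therefore at most $\eta:=C\Delta/\lambda\lesssim\omega$, and~\eqref{eq:pop} gives
\begin{equation}\label{eq:apriori}
R^2-m^{2s}-C\omega\le E\le C\omega,\qquad\|c\|\lesssim\lambda^{-1/2}.
\end{equation}

\begin{proposition}[Convergence]\label{prop:conv}
There is $\mu>0$, depending on $m_*$ but not on $\omega$, such that if $|m(t_0)|\ge m_*$ for some $t_0\ge T_0$, then for all $t\ge t_0$,
\[
1-m(t)^2\lesssim e^{-\mu(t-t_0)}+\eta^2/\mu^2 .
\]
\end{proposition}

\begin{proof}
After time $T_0$, \eqref{eq:descent} gives $\|\nabla_cL\|^2\le2\|\dot c\|^2+2\eta^2\le-2\dot E+C\omega$. By~\eqref{eq:apriori}, $R^2\le m^{2s}+C\omega$. Since $e_\theta\perp\theta$, we have $|\ip{e_\theta,\theta^*}|\le\eta\sqrt{1-m^2}$. So~\eqref{eq:m} and Lemma~\ref{lem:drift} show that, for a suitable constant $A$,
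\[
V:=\log\frac1{1-m^2}-AE\qquad\text{satisfies}\qquad
\dot V\ge\alpha_s^2m^{2s}-C\omega-\frac{2\eta}{\sqrt{1-m^2}}
\]
while $|m|<1$. We set $V=+\infty$ when $|m|=1$. By~\eqref{eq:apriori},
\[
\log\frac1{1-m^2}-C\omega\le V\le(1+A)\log\frac1{1-m^2}+C\omega .
\]
For small $\omega$, this has three consequences. First, $V(t_0)>m_*^2/2$. Second, $V\ge m_*^2/2$ forces $\alpha_s^2m^{2s}\ge3\mu$ for some $\mu=\mu(m_*)>0$. Third, $V\le V_1:=2\log\frac\mu{2\eta}-1$ forces $2\eta/\sqrt{1-m^2}\le\mu$.

Hence $\dot V\ge\mu$ whenever $m_*^2/2\le V\le V_1$, and so $V(t)\ge\min\{\mu(t-t_0),V_1\}$ for all $t\ge t_0$. Finally, $1-m^2=e^{-V-AE}\lesssim e^{-V}$.
\end{proof}

\subsection{Leaving the equator}

Let $\beta=2\ip{f_{c_0},G_0}$, so that $|\beta|\asymp a$. Call an initialization \emph{favorable} if $\beta m_0^s>0$.

\begin{lemma}[First phase]\label{lem:warm}
Suppose that $t<T_0$ and $|m|\le2m_*$. If $s\ge2$, suppose also that $|m|\ge\frac12\min\{|m_0|,m_*\}$. Then $|\dot m-\beta m^{s-1}|\le\frac12|\beta m^{s-1}|$. Consequently, a favorable run has $|m(T_0)|\ge m_*$, unless $|m_0|<m_*$ and
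\begin{equation}\label{eq:short}
aT_0\lesssim\int_{|m_0|}^{m_*}z^{1-s}\,dz .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:m} and Corollary~\ref{cor:conc}, $|\dot m-\beta m^{s-1}|\lesssim a(m_*|m|^{s-1}+\Delta)$. Since $\Delta\le\omega d^{-(s-1)/2}$, the first claim holds once $m_*$, and then $\omega$, are small. In a favorable run, $|m|$ thus grows at rate at least $\frac12|\beta||m|^{s-1}$ until it reaches $m_*$, and it cannot fall below $m_*$ before time $T_0$.
\end{proof}

Define the \emph{twin} of $(c_0,\theta_0)$ to be $(c_0,-\theta_0)$ if $s=1$, and $(-c_0,\theta_0)$ if $s\ge2$. The twin run uses the same data and features. It has the same law as the original run, and exactly one of the two is favorable.

\begin{proposition}[Escape]\label{prop:escape}
With probability at least $1-2\delta$, the events above hold, and the run or its twin has $|m(t_0)|\ge m_*$ for some $t_0\in[T_0,T_0+T_1/2]$.
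\end{proposition}

If $aT_0\ge C\ell\max\{1,d^{s/2-1}\}$, this is immediate from Lemma~\ref{lem:warm}, with $t_0=T_0$. The choice of $\rho$ in~\cite{BBSS} gives $1/a=\Theta(\lambda N)$, so this case includes their $T_0$ when $N=\widetilde\Theta(1/\lambda)$ and $s\ge2$. Shorter first phases are treated in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm}]
By Propositions~\ref{prop:escape} and~\ref{prop:conv}, with probability at least $1-2\delta$ one of the two runs satisfies
\[
1-|m(T)|\le C\big(e^{-\mu T_1/2}+\eta^2/\mu^2\big)\le K\ell^6\frac d{\lambda^2n},
\]
provided $K$ is large. The two runs have the same law, so each satisfies this bound with probability at least $\frac12-\delta$.
\end{proof}

\section{Conclusion}

The direction can be recovered without fitting the link function accurately. When the output layer is far from its optimum the loss falls, and that fall pays for any temporary loss of correlation. We close with two limitations.

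\paragraph{Approximation rates.}
Our threshold $\lambda_*$ comes from compactness and is not explicit. The separate excess-risk corollaries of~\cite{BBSS} do need a rate for approximating $f_*$, and we have not reproved them.

\paragraph{Dynamics without a warm start.}
Theorem~\ref{thm} allows $T_0=0$, a case left open in~\cite{BBSS}. The term $d^{(s+3)/2}/\lambda^2$ in the sample size is used only in Appendix~\ref{app}, so after a long first phase $n=\widetilde\Omega(d^s/\lambda^4)$ suffices for every $s\ge1$. We do not know whether this remains true when $T_0=0$ and $s\le2$.

\appendix
\section{Proof of Proposition~\ref{prop:escape} for a Short First Phase}\label{app}

Mark the favorable run by $+$ and the other by $-$, and let $(c_0,\theta_0)$ be the favorable initialization. Replacing $(\theta^*,f_*)$ by $(-\theta^*,f_*(-\cdot))$ if necessary, assume $m_0>0$, so that $\beta>0$. Neither relabeling affects the estimates we use.

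Suppose, for a contradiction, that $|m^\pm|<m_*$ on $[T_0,T_0+T_1/2]$. By Lemma~\ref{lem:warm}, \eqref{eq:short} holds, and on $[0,T_0]$ the correlation $m^+$ increases and stays below $m_*$.

\subsection{The case $s=1$}

Here the saddle is strict, and we show that the two runs separate exponentially fast.

In the first phase $m^-$ increases from $-m_0$. It also stays below $m_*$, since it could not return. Both runs have $c=c_0$, so $\chi=m^+-m^-$ satisfies $\dot\chi\ge-Ca(|\chi|+\Delta)$. As $aT_0\lesssim1$ and $\Delta\le\omega d^{-1/2}$, Gr\"onwall's inequality gives $\chi(T_0)\gtrsim d^{-1/2}$.

In the second phase, \eqref{eq:apriori} gives $\|f_{c^\pm}\|\le3m_*$. Let $z=(c^+-c^-,\chi)$. Subtract the equations of the two runs, using $\partial_mg_m=G_m$ and the Lipschitz continuity of $G_m$. This yields
\[
\|\dot z-Hz\|\lesssim m_*\|z\|+\eta,\qquad
H=2\begin{pmatrix}-Q_\lambda&\cT G_0\\(\cT G_0)^\top&0\end{pmatrix}.
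\]
The form $H$ is negative on a hyperplane, so it has at most one positive eigenvalue. By~\eqref{eq:Ts}, testing $H$ on $(h\cT G_0,1)$ with a small constant $h$ shows that its top eigenvalue satisfies $\kappa\gtrsim1$. Let $w$ be the unit top eigenvector, with last coordinate $w'$. Then $\kappa=w^\top Hw\lesssim|w'|$, so $B=2/w'^2$ lies in $[2,C]$.

Put $q=B\ip{w,z}^2-\|z\|^2$, so that $q(T_0)=\chi(T_0)^2\gtrsim1/d$. While $q\ge q(T_0)/2$, we have $(B-1)\ip{w,z}^2\ge\|z\|^2/2$, and~\eqref{eq:small} gives $\eta\lesssim\omega d^{-1/2}\lesssim\omega\|z\|$. Therefore
\[
\tfrac12\dot q\ge(B-1)\kappa\ip{w,z}^2-C(m_*+\omega)\|z\|^2\gtrsim\|z\|^2\gtrsim q .
\]
So $q$ grows exponentially. But $q\lesssim1/\lambda$ by~\eqref{eq:apriori}. Hence $T_1\lesssim\ell$, a contradiction for large $K$.

\subsection{Two estimates for $s\ge2$}

Let $\psi_0$ be the unit vector along $\theta_0-m_0\theta^*$. It is independent of the data, so the sampling errors are smaller near it.

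\begin{lemma}[Local errors]\label{lem:local}
Outside a further event of probability $\delta/4$, for all $(c,\theta)$ and with $h=\|\theta-\psi_0\|$,
\[
\|e_c\|\lesssim\Delta(|c|+d^{-1/2}+h),\qquad
|\ip{e_\theta,\theta^*}|\lesssim\Delta(|c|+|c|^2)(d^{-1/2}+\sqrt h).
\]
\end{lemma}

\begin{proof}
We revisit the proof of Corollary~\ref{cor:conc}. The terms $\phi_j\phi_k$ contribute $O(\Delta|c|)$ to $e_c$. The terms $y\phi_j$ contribute a vector whose second moment at $\psi_0$ is $O(1/n)$. This vector is $O(\Delta)$-Lipschitz in $\theta$, by the bound on the terms $y\phi_j'\ip{v,x}$. Markov's inequality gives the first claim.

Let $W\subset\RR^{d+2}$ be spanned by $\theta^*$, $\psi_0$ and the last two coordinates. The terms of $\ip{e_\theta,\theta^*}$ have the form $\pm u^\top Du'$, where $u'=(\theta^*-m\theta,0,0)$ and both $u$ and $u'$ lie within distance $h$ of $W$. By Lemma~\ref{lem:slab}, it suffices to bound the form $D$ restricted to $W$ by $C\ell^2\sqrt{(1+dh)/n}$. By~\eqref{eq:sandwich}, it suffices to do so for grid slabs $S$.

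Let $S_0$ have the endpoints of $S$ and normal $\psi_0$. The Gaussians $X=\frac12\ip{\theta+\psi_0,x}$ and $Y=\frac12\ip{\theta-\psi_0,x}$ are independent, and $x\in S\triangle S_0$ requires $X$ to be within $|Y|$ of an endpoint. Thus $S\triangle S_0$ has measure $O(h)$.

For $u$ in a $\frac14$-net of the unit sphere of the four-dimensional space $W$, truncate $\ip{u,Z}^2$ at $C\ell$. With probability $1-1/n$ this alters no sample, and it moves expectations by at most $1/n$. Write $\one_S=\one_{S_0}+(\one_S-\one_{S_0})$ and apply the bounded Bernstein inequality to both parts. There are $e^{O(\ell)}$ choices of $S_0$ and $e^{O(d\ell)}$ of $S$. With probability $1-1/n$, all deviations are therefore at most $C\ell^2(n^{-1/2}+\sqrt{dh/n}+d/n)$. This suffices because $n\ge d^2$.
\end{proof}

Let $\bar c(t)=e^{-2(t-T_0)_+Q_\lambda}c_0$ be what remains of the initial weights, and put $\nu^2=\sum_j2^{-j}\ip{f_{\bar c},h_j}^2$.

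\begin{lemma}[Decay of the initial weights]\label{lem:free}
Outside a further event of probability $\delta/4$,
\[
\int_{T_0}^\infty\nu^2\lesssim a^2,\qquad\int_{T_0}^\infty(|\bar c|+|\bar c|^2)\lesssim\ell\lambda^{-4/3}.
\]
\end{lemma}

\begin{proof}
By Markov's inequality it suffices to bound expectations over $c_0$, for which $\EE c_0c_0^\top=a^2I$. The first bound follows from $\EE\int_{T_0}^\infty\ip{f_{\bar c},h_j}^2=\frac{a^2}4\ip{\cT h_j,Q_\lambda^{-1}\cT h_j}\le a^2$.

Rounding the biases to multiples of $\lambda^{1/3}$ moves $\cT$ by at most $\lambda^{1/3}$ in Hilbert--Schmidt norm, and leaves an operator of rank $O(\ell\lambda^{-1/3})$. So the eigenvalues $q_k$ of $Q$ beyond that rank sum to at most $\lambda^{2/3}$. Since $|\bar c(T_0+t)|\le e^{-2\lambda t}(|c_0|+\|(I-e^{-2tQ})c_0\|)$,
\[
\EE|\bar c(T_0+t)|^2\lesssim e^{-4\lambda t}\Big(1+\sum_k\min\{1,tq_k\}\Big)\lesssim\ell\lambda^{-1/3}(1+\lambda t)e^{-4\lambda t}.
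\]
Integrate this bound and its square root.
\end{proof}

All excluded events together have probability at most $2\delta$.

\subsection{The case $s\ge2$}

The initial weights push the two runs in opposite directions. We choose a coordinate in which these pushes cancel to leading order. Define
\[
u(m)=\int_m^{1/2}\frac{dz}{2(1-z^2)z^{s-1}},\qquad U=2u(m_0)-u(m^+)-u(m^-),\qquad P=m_0^{2-s}\ge1 .
\]
Then $U$ is the joint progress of the two runs, and $U\le2u(m_0)\lesssim\ell P$. By~\eqref{eq:m},
\begin{equation}\label{eq:U}
U(t)=\sum_\pm\int_0^t\Big(\ip{f_{c^\pm},G_{m^\pm}}+\frac{\ip{e_\theta^\pm,\theta^*}}{2(1-(m^\pm)^2)(m^\pm)^{s-1}}\Big).
\end{equation}
Below, integrals from $T_0$ to $t$ are zero when $t\le T_0$. Solving the linear equation for $c$ gives
\begin{equation}\label{eq:duhamel}
c^\pm=\pm\bar c+\tilde c^\pm,\qquad
\tilde c^\pm(t)=\int_{T_0}^te^{-2(t-t')Q_\lambda}\big(2\cT g_{m^\pm(t')}+e_c^\pm(t')\big)\,dt' .
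\end{equation}
We will use that $\|e^{-2tQ_\lambda}\cT\|\le t^{-1/2}e^{-2\lambda t}$, whose integral is $O(\lambda^{-1/2})$. Set
\[
M=\max\{m^+,m^-\},\qquad J(t)=\int_{T_0}^tM^s,\qquad\Gamma(t)=\sum_\pm\int_0^t(|c^\pm|+|c^\pm|^2).
\]
Let $[0,t_1]$ be the largest initial subinterval of $[0,T_0+T_1/2]$ on which
\begin{equation}\label{eq:boot}
U\ge-P,\qquad\Gamma\le\Gamma_*:=\omega^{-1/2}\ell\lambda^{-4/3}P .
\end{equation}
We show that neither inequality can become an equality.

\paragraph{Consequences of~\eqref{eq:boot}.}
We have $u(M)\le u(m_0)+P/2\le u(m_0/e)$, so $M\ge m_0/e$. Likewise $u(m^\pm)\le2u(m_0)+P$. Now $u(m)\asymp m^{2-s}$ on $(0,\frac14]$ for $s\ge3$, and $u(m)=\frac12\log\frac1m+O(1)$ for $s=2$. Hence
\[
m^\pm\gtrsim m_0\quad(s\ge3),\qquad m^\pm\gtrsim m_0^2\gtrsim1/d\quad(s=2).
\]
Put $r=\Delta\Gamma_*$, so that $\int_0^t\|e_\theta^\pm\|\lesssim r$. By~\eqref{eq:small},
\[
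r\lesssim\sqrt\omega\,\lambda^{2/3}d^{-1/2},\qquad\text{and}\qquad r\le\sqrt\omega\,d^{-2/3}\quad\text{if }s=2 .
\]
The last bound uses $\min\{\lambda^2d^{-1/2},\lambda d^{-3/4}\}\le\lambda^{4/3}d^{-2/3}$.

The population gradient does not rotate the vector $\theta-m\theta^*$, so its direction moves at speed at most $2\|e_\theta\|$. Thus $\|\theta^\pm-\psi_0\|\lesssim m^\pm+r\lesssim M$. Since $\Delta\lesssim\omega\lambda^2M^{s-1}$, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:ec}
\int_{T_0}^t\|e_c^\pm\|\lesssim r+\omega\lambda^2J\lesssim\sqrt{\omega\lambda}\,(1+J).
\end{equation}
Inserting~\eqref{eq:duhamel} into~\eqref{eq:U} splits $U(t)$, for $t\le t_1$, into four parts.

\paragraph{The initial weights.}
These contribute $\int\ip{f_{\bar c},G_{m^+}-G_{m^-}}$. The $h_s$ components cancel, so the integrand is $O(M\nu)$. In the first phase, Lemma~\ref{lem:warm} gives $m^-\le m_0\le m^+$ and $M\nu\lesssim am^+\lesssim P\dot m^+$. That phase contributes $O(m_*P)$. In the second phase $\int M^2\lesssim PJ$, so Lemma~\ref{lem:free} bounds the contribution by $Ca\sqrt{PJ}\lesssim\omega(P+J)$.

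\paragraph{The signal.}
Let $k_{ij}(t)=2\ip{\cT h_i,e^{-2tQ_\lambda}\cT h_j}$. For either run, the term $\cT g_m$ contributes
\[
\sum_{i,j\ge s}i\alpha_i\alpha_j\int_{T_0}^tm(t')^j\int_{t'}^tm(t'')^{i-s}k_{ij}(t''-t')\,dt''\,dt' .
\]
We have $|k_{ij}|\le\frac12(k_{ii}+k_{jj})$ and $\int_0^\infty k_{jj}=\ip{\cT h_j,Q_\lambda^{-1}\cT h_j}\le1$. So the terms with $i+j>2s$ total $O(m_*J)$. Moreover $k_{ss}\ge0$, and $k_{ss}\gtrsim1$ on $[0,1]$ by~\eqref{eq:Ts}. Keeping only $t'\le t-1$, the terms $i=j=s$ of the two runs total at least $(J-m_*)/C$.

\paragraph{The error in $c$.}
By~\eqref{eq:ec}, its contribution has absolute value at most $C\lambda^{-1/2}\sum_\pm\int_{T_0}^t\|e_c^\pm\|\lesssim\sqrt\omega(1+J)$.

\paragraph{The error in $\theta$.}
For $s\ge3$ it contributes $O(rm_0^{1-s})=O(\sqrt\omega P)$. For $s=2$, Lemma~\ref{lem:local} and $m^\pm\gtrsim1/d$ bound it by
\[
Cr\sup\frac{d^{-1/2}+\sqrt{m^\pm+r}}{m^\pm}\lesssim r\sqrt d+r^{3/2}d\lesssim\sqrt\omega .
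\]

\paragraph{End of the proof.}
Take $m_*$, and then $\omega$, small. Adding the four parts gives $U\ge J/C-P/2$ on $[0,t_1]$. In particular, $U\ge-P/2$ and $J\lesssim\ell P$.

By~\eqref{eq:duhamel} and~\eqref{eq:ec}, $\int_{T_0}^t\|\tilde c^\pm\|\lesssim\lambda^{-1/2}(1+J)$. Also $\|\tilde c^\pm\|\le\|c^\pm\|+\rho\lesssim\lambda^{-1/2}$. With~\eqref{eq:short} and Lemma~\ref{lem:free}, we obtain
\[
\Gamma\lesssim aT_0+\ell\lambda^{-4/3}+\lambda^{-1}(1+J)\lesssim\ell\lambda^{-4/3}P=\sqrt\omega\,\Gamma_* .
\]
Both inequalities in~\eqref{eq:boot} are therefore strict at $t_1$, and so $t_1=T_0+T_1/2$. But then $(m_0/e)^sT_1/2\le J\lesssim\ell P$. This gives $T_1\lesssim\ell m_0^{2-2s}\lesssim\ell d^{s-1}$, a contradiction for large $K$. \qed

\end{document}
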